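\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\def\Re{{\mathfrak{Re}}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\Hn}{{\mathbb H}_n}
\newcommand{\Xp}{{\mathbb X}^{>}}
\newcommand{\Xpp}{{\mathbb X}^{\gg}}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}

\title{Dimension-free robustness of the\\ port-Hamiltonian analytic center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
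Beattie, Mehrmann and Van Dooren proposed to select a port-Hamiltonian realization of a passive system by maximizing $\det W(X)/\det X$ over the solutions of the Kalman-Yakubovich-Popov inequality $W(X)>0$. For minimal, strictly passive systems in continuous time, we prove that the maximizer is unique and that the passivity radius of the resulting realization is at least $0.532$ times the largest radius of any minimal realization. The constant does not depend on the number of states or ports, and the same state coordinates achieve it for every invertible scaling of the ports. It cannot be replaced by $0.544$. In contrast, the ordinary analytic center, positive-real balancing, and realizations that are exactly optimal for another port scaling can each lose a factor proportional to the state dimension.
\end{abstract}

\section{Introduction}

This paper concerns the choice of state coordinates for a passive linear system
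\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with state $x(t)\in\mathbb C^n$ and port variables $u(t),y(t)\in\mathbb C^m$. We write $\M=\{A,B,C,D\}$ for the model and $\cT(s)=D+C(sI-A)^{-1}B$ for its transfer function. Passivity is certified by a solution $X>0$ of the Kalman-Yakubovich-Popov (KYP) inequality $W(X)\ge0$ \cite{Wil71,Wil72}, and each certificate determines a port-Hamiltonian (pH) realization of $\cT$. These realizations differ in their \emph{passivity radius} \cite{OveV05}, the size of the smallest change of the coefficients that destroys strict passivity.

Beattie, Mehrmann and Van Dooren \cite{BMV} suggested taking for $X$ an analytic center. They considered the usual barrier $-\log\det W(X)$ of \cite{GenNV99} and a new \emph{pH barrier}, $-\log\det W(X)+\log\det X$. Their Theorem~4 and Corollary~3 (we use the numbering of the arXiv version) estimate the radius certified by a given $X$ in terms of eigenvalues. These estimates make no comparison with other realizations. For the pH barrier, near optimality is stated as an expectation in \cite[Section~4.2]{BMV}. Algorithms for the ordinary center, and eigenvalue bounds of the same kind, are given in \cite{BanMNV20}.

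Mehrmann and Van Dooren \cite{MehV20} later determined the largest radius $\ropt$ over all minimal realizations, and constructed a realization that attains it from a shifted KYP inequality. Fast algorithms are given in \cite{MitV}, and extensions to discrete-time and descriptor systems in \cite{MehV20b,BenPV26}. This optimal realization depends on the scaling of the ports, for instance on the physical units of $u$ and $y$. To our knowledge, no center has previously been shown to come within a dimension-independent factor of $\ropt$.

Our main result, Theorem~\ref{thm:main}, states that for every minimal, strictly passive model, the realization $\M_*$ at the center of the pH barrier satisfies
\[
\kappa\,\ropt\le\rho_{\M_*}\le\ropt,\qquad\kappa=0.5320\ldots
\]
The best possible constant is at most $0.5436\ldots$ (Theorem~\ref{thm:sharp}); we do not determine it exactly. The center is independent of the port scaling, so one choice of state coordinates is within a factor $1.88$ of optimal for all scalings simultaneously (Corollary~\ref{cor:ports}). The construction of \cite{MehV20} does not have this property for any constant factor. The ordinary analytic center and positive-real balancing fail it even for a fixed scaling (Theorem~\ref{thm:others}).

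Section~\ref{sec:prelim} collects the required facts on passivity radii. In Section~\ref{sec:center} we show that the center is well defined. Section~\ref{sec:main} contains the main bound, and Section~\ref{sec:sharp} the example that limits its constant. Other realizations are examined in Section~\ref{sec:others}, and Section~\ref{sec:concl} lists open questions.

\section{Passive systems and their passivity radii}\label{sec:prelim}

The Hermitian $n\times n$ matrices are denoted by $\Hn$, the conjugate transpose by $V^\sH$, and the commutator by $[U,V]=UV-VU$. For an $n\times n$ matrix $X$ we put $\hat X:=\diag(X,I_m)$. Vectors are measured in the Euclidean norm. No rank condition is imposed on $B$ or $C$.

\subsection{Certificates and port-Hamiltonian realizations}

For $X\in\Hn$ let
\[
\cS:=\begin{bmatrix}-A&-B\\C&D\end{bmatrix},\qquad
W(X):=\hat X\cS+\cS^\sH\hat X .
\]
If $z$ is the vector with blocks $x$ and $u$, then
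\begin{equation}\label{balance}
z^\sH W(X)z=2\,\Re\big(u^\sH(Cx+Du)\big)-2\,\Re\big(x^\sH X(Ax+Bu)\big).
\end{equation}
We use the sets
\[
\Xp:=\{X>0\mid W(X)\ge0\},\qquad\Xpp:=\{X>0\mid W(X)>0\},
\]
and call $\M$ \emph{strictly passive} if $\Xpp\neq\emptyset$. It is \emph{minimal} if it is controllable and observable. Two classical results will be needed. The first is the strict KYP lemma \cite{Ran96} combined with Lyapunov's theorem, and the second is due to Willems \cite{Wil71,Wil72}.

\begin{theorem}\label{thm:kyp}
(i) A model, minimal or not, is strictly passive if and only if $A$ is asymptotically stable, $D+D^\sH>0$, and $\cT(\imath\omega)+\cT(\imath\omega)^\sH>0$ for all $\omega\in\mathbb R$.

(ii) If $\M$ is minimal and $\Xp\ne\emptyset$, then there are $X_-,X_+\in\Xp$ such that $0<X_-\le X\le X_+$ for every $X\in\Hn$ with $W(X)\ge0$. In particular, $\Xp$ is compact.
\end{theorem}

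If $\M$ is minimal, the minimal realizations of $\cT$ are the models
\[
\M_T:=\{TAT^{-1},TB,CT^{-1},D\},\qquad\det T\neq0 .
\]
The KYP matrix of $\M_T$ at $T^{-\sH}XT^{-1}$ is $\hat T^{-\sH}W(X)\hat T^{-1}$. If $T^\sH T=X\in\Xp$, then the system matrix of $\M_T$ has a positive semidefinite Hermitian part, so $\M_T$ is in pH form with energy $\frac12\|x\|^2$. We call it the realization \emph{normalized by} $X$. It is unique up to unitary similarity, which affects none of the radii below.

\subsection{The passivity radius and the $X$-passivity radius}

For a strictly passive model and $X\in\Xpp$, define
\begin{align*}
\rho_\M&:=\inf\{\|\Delta\|\mid\text{the model with matrix }\cS+\Delta\text{ is not strictly passive}\},\\
\rho_\M(X)&:=\inf\{\|\Delta\|\mid\det(W(X)+\hat X\Delta+\Delta^\sH\hat X)=0\},
\end{align*}
where $\Delta$ is complex and the norm is the spectral or the Frobenius norm. The second quantity is the \emph{$X$-passivity radius} of \cite{BMV}. For $\|\Delta\|<\rho_\M(X)$ the matrix $X$ remains a strict certificate, so $\rho_\M(X)\le\rho_\M$. This is the only relation between the two that we use. Parts (i) and (ii) of the next lemma are implicit in \cite{OveV05,BMV}.

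\begin{lemma}\label{lem:basic}
Let $\M$ be strictly passive.
\begin{enumerate}
\item[(i)] Each of the two radii has the same value in both norms.
\item[(ii)] If $X>0$, $r>0$ and $W(X)\ge r(I+\hat X^2)$, then $\rho_\M(X)\ge r$.
\item[(iii)] If $x\ne0$ and $\Re\big(u^\sH(Cx+Du)\big)\le0$, then $\rho_\M\le\|Ax+Bu\|/\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $z\ne0$, the matrix $\Delta zz^\sH/\|z\|^2$ acts on $z$ as $\Delta$ does, and its Frobenius norm is at most $\|\Delta\|_2$. For $\rho_\M(X)$, apply this to a null vector of the perturbed KYP matrix.

For $\rho_\M$, scale $\Delta$ down so that $\cS+t\Delta$ first fails to be strictly passive at $t=1$. By Theorem~\ref{thm:kyp}(i) and continuity, the perturbed model then has an imaginary eigenvalue of $A$, or a singular $D+D^\sH$, or a singular $\cT(\imath\omega)+\cT(\imath\omega)^\sH$. In each case there is a $z\neq0$ for which \eqref{balance}, formed with $\cS+\Delta$, vanishes for all $X$. This remains true after the rank-one replacement.

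(ii) Use $2|z^\sH\hat X\Delta z|\le\|\Delta\|_2(\|z\|^2+\|\hat Xz\|^2)$.

(iii) After adding $-(Ax+Bu)x^\sH/\|x\|^2$ to $A$, the expression \eqref{balance} is nonpositive for every $X$.
\end{proof}

In particular, $\rho_\M(I)=\frac12\lambda_{\min}(W(I))$ whenever $I\in\Xpp$, by (ii) and the perturbation $\Delta=-\frac12\lambda_{\min}(W(I))I$.

\subsection{The optimal radius}

Let $\M$ be minimal and strictly passive, and put
\begin{equation}\label{Xi}
\Xi:=\max\{\xi\mid W(Y)\ge\xi\hat Y\text{ for some }Y\in\Xp\}>0 .
\end{equation}
The maximum exists by compactness and is the same for all $\M_T$. We call a maximizing $Y$ an \emph{optimal certificate}. In our normalization, the result of \cite{MehV20} reads
\begin{equation}\label{opt}
\ropt:=\max_T\rho_{\M_T}=\Xi/2 .
\end{equation}
Indeed, in any coordinates $\Delta=-\frac\Xi2I$ turns $W(X)$ into $W(X)-\Xi\hat X$, which is not positive definite for any $X>0$. Conversely, the realization normalized by an optimal certificate has $W(I)\ge\Xi I$.

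\section{The center of the port-Hamiltonian barrier}\label{sec:center}

The two barriers of \cite{BMV} are the members $\theta=0$ and $\theta=1$ of the family
\[
b_\theta(X):=-\log\det W(X)+\theta\log\det X,\qquad X\in\Xpp,\quad\theta\in\mathbb R .
\]
For $\theta>0$ the second term is concave, so uniqueness of the minimizer needs an argument. We use convexity along exponential curves. This is a familiar device in matrix scaling \cite{SezO90}, and is related to the variational theory of balanced realizations \cite{Hel93}.

\begin{theorem}\label{thm:center}
Let $\M$ be minimal and strictly passive. For each $\theta\in\mathbb R$, the function $b_\theta$ has exactly one minimizer in $\Xpp$. Suppose that $W:=\cS+\cS^\sH>0$, and let $N:=\cS-\cS^\sH$. Then $I$ minimizes $b_1$ if and only if
\begin{equation}\label{stat}
\tr\big(W^{-1}[H,N]\big)=0\quad\text{for all }H=\diag(H_1,0),\ H_1\in\Hn ,
\end{equation}
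that is, if and only if the leading $n\times n$ block of $NW^{-1}$ is skew-Hermitian.
\end{theorem}

\begin{proof}
A minimizer exists because $\Xp$ is compact, $\log\det X$ is bounded on it, and $b_\theta(X)\to\infty$ as $\det W(X)\to0$.

Take two distinct points of $\Xpp$. A change of coordinates adds a constant to $b_\theta$, so we may assume that they are $I$ and $e^{2H_1}$ with $0\ne H_1\in\Hn$. Set $H=\diag(H_1,0)$ and
\[
X_t=e^{2tH_1},\qquad\cS_t=e^{tH}\cS e^{-tH},\qquad W_t=\cS_t+\cS_t^\sH=e^{-tH}W(X_t)e^{-tH}.
\]
For a unit vector $v$, the function $\zeta\mapsto2\,\Re(v^\sH e^{\zeta H}\cS e^{-\zeta H}v)$ is bounded and harmonic on the strip $0\le\Re\,\zeta\le1$. At $\zeta=t+\imath\tau$ it equals $v^\sH e^{\imath\tau H}W_te^{-\imath\tau H}v$. The minimum principle gives
\[
\lambda_{\min}(W_t)\ge\min\{\lambda_{\min}(W_0),\lambda_{\min}(W_1)\}>0,\qquad0\le t\le1,
\]
so the curve $X_t$ stays in $\Xpp$.

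Along this curve, $b_\theta(X_t)=-\log\det W_t+2(\theta-1)t\tr H$. We have $W_t'=[H,\cS_t-\cS_t^\sH]$ and $W_t''=[H,[H,W_t]]$. Moreover,
\[
-\tr(W_t^{-1}W_t'')=2\tr(W_t^{-1}HW_tH)-2\tr H^2=\|W_t^{-\frac12}[H,W_t]W_t^{-\frac12}\|_F^2 .
\]
Therefore
\[
\frac{d^2}{dt^2}b_\theta(X_t)=\|W_t^{-\frac12}[H,\cS_t-\cS_t^\sH]W_t^{-\frac12}\|_F^2+\|W_t^{-\frac12}[H,W_t]W_t^{-\frac12}\|_F^2 .
\]
If this vanished, $H$ would commute with $\cS_t$, hence with $\cS$. Then $H_1A=AH_1$ and $H_1B=0$, and controllability would give $H_1=0$. Thus $b_\theta(X_t)$ is strictly convex in $t$. It follows that the minimizer is unique and is the only stationary point.

Finally, the derivative of $b_1(X_t)$ at $t=0$ is
\[
-\tr(W^{-1}[H,N])=-\tr\big(H(NW^{-1}+(NW^{-1})^\sH)\big),
\]
which gives the two forms of the stationarity condition.
\end{proof}

Condition \eqref{stat} is a commutator form of the stationarity equations in \cite[Section~4.2]{BMV}.

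\begin{definition}
The minimizer $X_*$ of $b_1$ is the \emph{pH center} of $\M$. The realization $\M_*$ normalized by $X_*$ is the \emph{centered realization}.
\end{definition}

\section{The passivity radius at the center}\label{sec:main}

We will see in Section~\ref{sec:sharp} that the obvious certificate $I$ of $\M_*$ may account for only a small fraction of its passivity radius. We therefore construct a better certificate, lying between $I$ and an optimal one.

Let $\M$ be minimal and strictly passive, and choose coordinates in which $X_*=I$. Let $W$ and $N$ be as in Theorem~\ref{thm:center}. Fix an optimal certificate $Y$ and form its Cayley transform
\[
\Theta:=(\hat Y-I)(\hat Y+I)^{-1}.
\]
This matrix is Hermitian, has the form $\diag(\Theta_1,0)$, and satisfies $\|\Theta\|_2<1$. For $0\le t\le1$ define $Z_t>0$ by
\[
\hat Z_t=(I+t\Theta)(I-t\Theta)^{-1},
\]
so that $Z_0=I$ and $Z_1=Y$. Multiplying out gives
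\begin{equation}\label{F}
F(t):=(I-t\Theta)\,W(Z_t)\,(I-t\Theta)=W+t[\Theta,N]-t^2\,\Theta W\Theta .
\end{equation}
The inequality $W(Y)\ge\Xi\hat Y$ becomes
\begin{equation}\label{F1}
F(1)=W+[\Theta,N]-\Theta W\Theta\ \ge\ \Xi\,(I-\Theta^2).
\end{equation}

\subsection{A comparison inequality}

Stationarity is used only in the next lemma. Its proof tests \eqref{stat} with rank-one matrices, and this is why no dimension appears.

\begin{lemma}\label{lem:key}
If $\Theta z=gWz$ for some $g\in\mathbb R$, then $z^\sH Wz\ge\Xi\|z\|^2$. Furthermore,
\begin{equation}\label{key}
W\ge\Xi\,\Theta\qquad\text{and}\qquad W\ge-\Xi\,\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|z\|=1$, $q:=\Theta z$ and $\nu:=z^\sH Wz>0$. If $g=0$, then $q=0$, and \eqref{F1} gives $\nu\ge\Xi$.

Let $g\ne0$. The last $m$ entries of $q$ vanish, so $H=qq^\sH$ is admissible in \eqref{stat}. Since $W^{-1}q=gz$, we obtain
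\[
0=q^\sH NW^{-1}q-q^\sH W^{-1}Nq=g\,(q^\sH Nz-z^\sH Nq)=g\,z^\sH[\Theta,N]z .
\]
Evaluating \eqref{F1} at $z$ therefore yields
\begin{equation}\label{step}
\nu-q^\sH Wq\ge\Xi\,(1-\|q\|^2).
\end{equation}
We also have
\begin{equation}\label{gnu}
|g|\,\nu=|z^\sH q|\le\|q\|<1,
\end{equation}
and hence $|q^\sH Wz|=\|q\|^2/|g|\ge\nu\|q\|$. The Cauchy-Schwarz inequality for the form $W$ gives
\[
q^\sH Wq\ge|q^\sH Wz|^2/\nu\ge\nu\|q\|^2 .
\]
Inserting this in \eqref{step} and dividing by $1-\|q\|^2$ proves $\nu\ge\Xi$.

By \eqref{gnu} it follows that $|g|\le1/\Xi$. Thus all eigenvalues of $W^{-\frac12}\Theta W^{-\frac12}$ lie in $[-1/\Xi,1/\Xi]$, which is \eqref{key}.
\end{proof}

\subsection{The dimension-free bound}

Let $\kappa=0.5320\ldots$ be the root in $(0,1)$ of
\begin{equation}\label{kappa}
2(1-\kappa)=\sqrt\kappa\,(1+\kappa^2).
\end{equation}
It is unique, since the left side decreases and the right side increases.

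\begin{theorem}\label{thm:main}
Let $\M$ be minimal and strictly passive, and let $\M_*$ be its centered realization. Then $\M_*$ has a strict certificate $Z$ such that
\[
\frac{1-\kappa}{1+\kappa}\,I\le Z\le\frac{1+\kappa}{1-\kappa}\,I
\]
and, in both the spectral and the Frobenius norm,
\[
\kappa\,\ropt\ \le\ \rho_{\M_*}(Z)\ \le\ \rho_{\M_*}\ \le\ \ropt .
\]
\end{theorem}

\begin{proof}
Let $0\le t\le1$ and $E_\pm:=I\pm\sqrt t\,\Theta$. We use one inequality of \eqref{key} in each term of the following sum:
\[
W+t\,\Theta W\Theta=\tfrac12\big(E_+WE_++E_-WE_-\big)\ge\tfrac\Xi2\,(E_+^2-E_-^2)\,\Theta=2\,\Xi\sqrt t\,\Theta^2 .
\]
Together with \eqref{F} and \eqref{F1}, this gives
\[
F(t)=tF(1)+(1-t)(W+t\,\Theta W\Theta)\ge\Xi\big(t(I-\Theta^2)+2(1-t)\sqrt t\,\Theta^2\big).
\]
By \eqref{kappa} we have $2(1-\kappa)\sqrt\kappa=\kappa(1+\kappa^2)$, and so
\[
F(\kappa)\ge\kappa\,\Xi\,(I+\kappa^2\Theta^2)=\frac{\kappa\,\Xi}2\big((I-\kappa\Theta)^2+(I+\kappa\Theta)^2\big).
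\]
Put $Z:=Z_\kappa$. Congruence with $(I-\kappa\Theta)^{-1}$ shows that
\[
W(Z)\ge\frac{\kappa\,\Xi}2\,(I+\hat Z^2).
\]
Lemma~\ref{lem:basic}(ii) and \eqref{opt} now give the inequalities for the radii. The bounds on $Z$ follow from $\|\Theta\|_2<1$.
\end{proof}

The same lemma also controls the eigenvalue that is used in \cite{BMV} to assess a pH realization.

\begin{corollary}\label{cor:I}
Under the assumptions of Theorem~\ref{thm:main}, $\rho_{\M_*}(I)\ge\ropt/(n+1)$.
\end{corollary}

\begin{proof}
Choose a square matrix $V=[V_0,z_1,\dots,z_r]$ with $V^\sH WV=I$ and $V^\sH\Theta V$ diagonal, where the columns of $V_0$ span $\ker\Theta$. Then $r\le n$. Lemma~\ref{lem:key} gives $\|z_j\|^2\le1/\Xi$, and when applied to all vectors of $\ker\Theta$ it gives $\|V_0\|_2^2\le1/\Xi$. Hence $\|W^{-1}\|_2=\|VV^\sH\|_2\le(n+1)/\Xi$.
\end{proof}

\subsection{Scaling of the ports}

For an invertible $Q\in\mathbb C^{m\times m}$, the substitution $u=Q\tilde u$, $\tilde y=Q^\sH y$ preserves the supplied power and leads to
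\[
\M^Q:=\{A,BQ,Q^\sH C,Q^\sH DQ\}.
\]
With $P=\diag(I_n,Q)$, the radius $\rho_{\M^Q}$ is the passivity radius of $\M$ in the weighted norm $\|P^\sH\Delta P\|$. Thus $Q$ sets the weight of errors in $B$, $C$ and $D$ relative to errors in $A$.

\begin{corollary}\label{cor:ports}
Let $\M$ be minimal and strictly passive. Its centered realization satisfies
\[
\rho_{(\M_*)^Q}\ \ge\ \kappa\,\max_T\rho_{(\M_T)^Q}\qquad\text{for every invertible }Q .
\]
\end{corollary}

\begin{proof}
The KYP matrix of $\M^Q$ is $P^\sH W(X)P$. So $\Xpp$ is unchanged, $b_1$ changes by a constant, and $\M^Q$ has the same pH center as $\M$. Apply Theorem~\ref{thm:main} to $\M^Q$.
\end{proof}

\section{An upper bound for the constant}\label{sec:sharp}

Let $\bar\kappa=0.5436\ldots$ be the real root of $c^3+c^2+c=1$. We show that the constant in Theorem~\ref{thm:main} cannot exceed $\bar\kappa$. The example couples one weakly damped state to a large, uniformly damped subsystem.

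\begin{theorem}\label{thm:sharp}
For every $\delta>0$ there is a real, minimal, strictly passive model $\M$ with $m=1$ and $X_*=I$ such that
\[
\rho_\M\le(\bar\kappa+\delta)\,\ropt\qquad\text{and}\qquad\rho_\M(I)\le\delta\,\ropt .
\]
\end{theorem}

\begin{proof}
Fix any $c\in(\bar\kappa,1)$. It suffices to construct, for all small $\varepsilon>0$, a model of this type with
\begin{equation}\label{goal}
\ropt\ge1-3\varepsilon,\qquad\rho_\M\le c,\qquad\rho_\M(I)\le\varepsilon .
\end{equation}

\emph{The model.} Let $0<\varepsilon<\frac14$ and $\gamma:=1/\varepsilon-1$. Choose an integer $k\ge2\varepsilon^{-5}$ and put
\[
\mu(p):=\frac{1-\beta(p)}{1+\beta(p)},\qquad\beta(p):=\Big(\frac{p-1}{p+1}\Big)^k .
\]
The function $\mu$ is real, odd, positive real, of degree $k$, and zero at infinity. Its Foster expansion \cite{AndV73} gives a minimal realization $\mu(p)=h^\sT(pI+J)^{-1}h$ with $h\in\mathbb R^k$ and real $J=-J^\sT$. For $d\in[\varepsilon,2\varepsilon]$ consider the system with states $x_0\in\mathbb C$ and $x_1\in\mathbb C^k$,
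\begin{equation}\label{ex}
\begin{aligned}
\dot x_0&=-\varepsilon x_0-v+\gamma u,&\qquad v&:=h^\sT x_1,\\
\dot x_1&=-(I+J)x_1+h(x_0-dw),&w&:=u+v,\\
y&=\gamma x_0+dw .
\end{aligned}
\end{equation}
For this system,
\[
\frac W2=\begin{bmatrix}\varepsilon&0&0\\0&I+dhh^\sT&dh\\0&dh^\sT&d\end{bmatrix}>0,\qquad
\frac N2=\begin{bmatrix}0&h^\sT&-\gamma\\-h&J&0\\\gamma&0&0\end{bmatrix},
\]
and therefore
\[
2W^{-1}=\begin{bmatrix}1/\varepsilon&0&0\\0&I&-h\\0&-h^\sT&1/d+h^\sT h\end{bmatrix},\qquad
NW^{-1}=\begin{bmatrix}0&h^\sT/\varepsilon&*\\-h/\varepsilon&J&*\\ *&*&*\end{bmatrix}.
\]

To check minimality, note that the matrices
\[
A-B\begin{bmatrix}0&h^\sT\end{bmatrix}=\begin{bmatrix}-\varepsilon&-h^\sT/\varepsilon\\h&-I-J\end{bmatrix},\qquad
A+\begin{bmatrix}0\\h\end{bmatrix}C=\begin{bmatrix}-\varepsilon&-h^\sT\\h/\varepsilon&-I-J\end{bmatrix}
\]
do not depend on $d$. Since the realization of $\mu$ is minimal, their left and right eigenvectors have a nonzero first entry, so their eigenspaces are one-dimensional. Each such eigenvector is orthogonal to $B=[\gamma,-dh^\sT]^\sT$, or to $C^\sT=[\gamma,dh^\sT]^\sT$, for at most one value of $d$ in each case. We fix $d$ outside this finite set. Then the model is minimal by the Hautus test, and $X_*=I$ by Theorem~\ref{thm:center}.

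\emph{The optimal radius.} Put $r_0:=1-3\varepsilon$, and let $s=-r+\imath\omega$ with $0\le r\le r_0$. Write $\mu$ and $\beta$ for the values at $p=s+1$. For $s\neq0$, Bernoulli's inequality gives
\[
|\beta|^{-1}=\big(1+4(1-r)/|s|^2\big)^{k/2}\ge1+2k(1-r)/|s|^2 ,
\]
while $\beta=0$ for $s=0$. Consequently $\Re\,\mu>0$ and
\begin{equation}\label{eta}
\max\Big\{\frac1{\Re\,\mu},\frac{|\mu|^2}{\Re\,\mu}\Big\}\le\frac{1+|\beta|}{1-|\beta|}\le\eta:=1+\frac{1+\omega^2}{3k\varepsilon}.
\end{equation}
Consider a nonzero triple $(x_0,x_1,u)$ that satisfies \eqref{ex} with $\dot x_j$ replaced by $sx_j$. With $a:=x_0-dw$ we have $x_1=((s+1)I+J)^{-1}ha$ and $v=\mu a$. The number
\[
\cD:=(\Re\,\mu)\,|a|^2+d|w|^2
\]
is positive, since $a=w=0$ would force the triple to vanish. From $\gamma u=(s+\varepsilon)x_0+v$ and $u=w-v$ we get
\begin{equation}\label{supply}
\Re(\bar uy)=(\varepsilon-r)|x_0|^2+\cD .
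\end{equation}
Apply the Cauchy-Schwarz inequality and \eqref{eta} to the identities $x_0=a+dw$ and $(s+\varepsilon)x_0=\gamma w-\mu a/\varepsilon$. This gives
\[
|x_0|^2\le(\eta+d)\,\cD,\qquad
\omega^2|x_0|^2\le\Big(\frac{\gamma^2}d+\frac\eta{\varepsilon^2}\Big)\cD\le\frac{1+\eta}{\varepsilon^3}\,\cD .
\]
If $\eta\le1+\varepsilon$, the first estimate yields $|x_0|^2\le(1+3\varepsilon)\cD$. If $\eta>1+\varepsilon$, then $1+\omega^2>3k\varepsilon^2>2$, and
\[
1+\eta\le\frac{3(\eta-1)}\varepsilon\le\frac{2\omega^2}{k\varepsilon^2}\le\varepsilon^3\omega^2 ,
\]
so the second estimate yields $|x_0|^2\le\cD$. In both cases \eqref{supply} shows that $\Re(\bar uy)\ge9\varepsilon^2\cD>0$.

Taking $u=0$, we see that the asymptotically stable matrix $A$ has no eigenvalue with $\Re\,s\ge-r_0$. Taking $u=1$, we see that $\Re\,\cT(-r_0+\imath\omega)>0$ for all $\omega$. Since $D=d>0$, Theorem~\ref{thm:kyp}(i) applies to $\{A+r_0I,B,C,D\}$ and provides $Y>0$ with $W(Y)>2r_0\diag(Y,0)$. For a sufficiently large scalar $Q$ we then have $W(Y)\ge2r_0\diag(Y,Q^{-2})$.

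The model we seek is \eqref{ex} with this port scaling. It has $X_*=I$ and $\ropt\ge r_0$. It also has $\rho_\M(I)\le\varepsilon$, since the first diagonal entry of $W/2$ is still $\varepsilon$.

\emph{The radius at the center.} The bound in Lemma~\ref{lem:basic}(iii) is unaffected by a port scaling, so we may work with \eqref{ex}. Put
\[
\alpha:=\sqrt{1-c^2},\qquad G:=(\alpha^2I-J^2)^{-1},\qquad x_1:=((1-c)I-J)Gh .
\]
Then $h-(I+J)x_1=c\,((1-c)I+J)Gh$. Since $J$ is real and skew-symmetric,
\[
\|h-(I+J)x_1\|=c\,\|x_1\|,\qquad v=(1-c)\,h^\sT Gh=\frac{1-c}\alpha\,\mu(\alpha).
\]
As $\varepsilon\to0$ we have $k\to\infty$ and $\mu(\alpha)\to1$, so $v\to v_\infty:=\sqrt{(1-c)/(1+c)}$. The condition $c>\bar\kappa$ is equivalent to $v_\infty<c$. Fix $c'\in(v_\infty,c)$ and set
\[
u:=(v-c')/\gamma,\qquad x_0:=1+d(u+v).
\]
Then $x_0-dw=1$, so the right-hand sides of \eqref{ex} satisfy $\|\dot x_1\|=c\|x_1\|$. Moreover, as $\varepsilon\to0$,
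\[
x_0\to1,\qquad\dot x_0=-\varepsilon x_0-c'\to-c',\qquad uy=(v-c')x_0+duw\to v_\infty-c'<0 .
\]
For small $\varepsilon$ we thus have $uy<0$ and $|\dot x_0|\le c|x_0|$. Lemma~\ref{lem:basic}(iii) gives $\rho_\M\le c$, which completes \eqref{goal}.
\end{proof}

\begin{remark}{\rm
Theorems~\ref{thm:main} and~\ref{thm:sharp} together show that $\rho_{\M_*}(I)/\rho_{\M_*}$ can be arbitrarily small. These two quantities, which are identified in \cite[Section~4.2]{BMV}, must therefore be kept apart. The near optimality expected there holds with an absolute constant for the passivity radius, but not for the smallest eigenvalue of the dissipation matrix.}
\end{remark}

\section{Other realizations}\label{sec:others}

One family of transfer functions shows that $b_1$ is the only barrier $b_\theta$ with a dimension-free guarantee. It also rules out two other natural choices. Recall that a minimal realization is \emph{positive-real balanced} if $X_-=X_+^{-1}$ and this matrix is diagonal.

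\begin{theorem}\label{thm:others}
Let $n\ge2$, $\varepsilon=3^{-n-1}$, and let $\M$ be a minimal realization of
\[
\cT(s)=\frac{(s+1)^n-\varepsilon(s-1)^n}{(s+1)^n+\varepsilon(s-1)^n}.
\]
Then $\M$ is strictly passive and $\ropt\ge\frac12$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $L:=\lfloor\frac n2\min\{1,|\theta-1|\}\rfloor\ge2$, then the realization normalized by the minimizer of $b_\theta$ has passivity radius at most $4/L$.
\item[(b)] Every positive-real balanced realization has passivity radius at most $\tan\frac\pi{2n}$.
\item[(c)] For a scalar port scaling $\sigma>0$, let $Y_\sigma$ be any optimal certificate of $\M^\sigma$. Let $r_\sigma$ be the passivity radius of the realization of $\cT$ normalized by $Y_\sigma$. Then $\limsup_{\sigma\to0}r_\sigma\le\tan\frac\pi{2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We realize $\cT$ by a cascade of all-pass sections. For $w=(w_0,\dots,w_n)$, put $w_-=(w_0,\dots,w_{n-1})$ and $w_+=(w_1,\dots,w_n)$, and define the model by
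\[
x=\frac{w_--w_+}{\sqrt2},\quad u=\frac{w_0+\varepsilon w_n}{\sqrt2},\quad
Ax+Bu=\frac{w_-+w_+}{\sqrt2},\quad y=\frac{w_0-\varepsilon w_n}{\sqrt2}.
\]
The map $w\mapsto(x,u)$ is invertible. The equation $Ax+Bu=sx$ means $w_k=\frac{s-1}{s+1}w_{k-1}$, so the transfer function is $\cT$. It has degree $n$, so the model is minimal, and $D=\frac{1-\varepsilon}{1+\varepsilon}$. By \eqref{balance},
\begin{equation}\label{wave}
z^\sH W(X)z=|w_0|^2-\varepsilon^2|w_n|^2-w_-^\sH Xw_-+w_+^\sH Xw_+ .
\end{equation}
For $X=\diag(\chi_1,\dots,\chi_n)$, with $\chi_0:=1$ and $\chi_{n+1}:=\varepsilon^2$, this equals
\begin{equation}\label{diagform}
\sum_{k=0}^n(\chi_k-\chi_{k+1})|w_k|^2 .
\end{equation}
Let $X_g$ be the diagonal matrix with $\chi_k=9^{-k}$, and put $v_k=3^{-k}w_k$. Then \eqref{diagform} equals $\frac89\|v\|^2$, whereas
\[
x^\sH X_gx+|u|^2=\tfrac12\sum_{k=1}^n\big|\tfrac13v_{k-1}-v_k\big|^2+\tfrac12\big|v_0+\tfrac13v_n\big|^2\le\tfrac89\|v\|^2 .
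\]
Hence $W(X_g)\ge\hat X_g$, which proves strict passivity and $\ropt\ge\frac12$.

All three upper bounds use one test vector. Given integers $j\geq 0$ and $L\ge2$ with $j+L\le n$, let
\[
w_k=(-1)^k\sin\frac{\pi(k-j)}L\quad(j\le k\le j+L),\qquad w_k=0\quad\text{otherwise}.
\]
Then $u=0$, and $x$ and $Ax$ are supported on the indices $j+1,\dots,j+L$. With $\phi_i=\pi(i-\frac12)/L$, their entries have moduli $\sqrt2\,|\sin\phi_i|\cos\frac\pi{2L}$ and $\sqrt2\,|\cos\phi_i|\sin\frac\pi{2L}$, respectively. Since $\sum_{i=1}^L\sin^2\phi_i=\sum_{i=1}^L\cos^2\phi_i$, Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{test}
\rho_{\M_T}\le\frac{\|TAx\|}{\|Tx\|},\qquad\text{where}\quad\frac{\|Ax\|}{\|x\|}=\tan\frac\pi{2L}.
\end{equation}

(a) The substitution $w_k\mapsto e^{\imath k\phi}w_k$ in \eqref{wave} shows that $b_\theta(U^\sH XU)=b_\theta(X)$ for $U=\diag(e^{\imath\phi},\dots,e^{\imath n\phi})$ and all real $\phi$. By uniqueness, the minimizer is diagonal. Put $\ell_k:=\chi_{k+1}/(\chi_k-\chi_{k+1})>0$ for $0\le k\le n$. By \eqref{diagform}, stationarity with respect to $\chi_k$ reads
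\[
\ell_k-\ell_{k-1}=\theta-1,\qquad1\le k\le n .
\]
If $\theta<1$, then $\ell_k>(1-\theta)(n-k)$, and we take $j=0$. If $\theta>1$, then $\ell_k>(\theta-1)k$, and we take $j=n-L$. In both cases $\ell_k>L$ for $j\le k\le j+L$. Since $\chi_k/\chi_{k+1}=1+1/\ell_k$, it follows that $\chi_{j+1}/\chi_{j+L}<e$. By \eqref{test}, the radius is at most $\sqrt e\,\tan\frac\pi{2L}\le4/L$.

(b) By \eqref{diagform}, both $I$ and $\varepsilon^2I$ lie in $\Xp$. Let $W(X)\ge0$. For $w_n=0$, \eqref{wave} gives
\[
w_-^\sH(I-X)w_-\ge w_+^\sH(I-X)w_+ .
\]
Here $w_-$ is arbitrary and $w_+$ is its image under a nilpotent shift, so iteration yields $X\le I$. Taking $w_0=0$ yields $X\ge\varepsilon^2I$ in the same way. Thus $X_+=I$ and $X_-=\varepsilon^2I$, and the balanced realizations are those normalized by $\varepsilon I$. Now use \eqref{test} with $j=0$ and $L=n$.

(c) By \eqref{test} and the compactness of $\Xp$, it suffices to show that every limit point $Y$ of $Y_\sigma$ as $\sigma\to0$ equals $\varepsilon I$. From \eqref{wave} we compute
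\begin{equation}\label{bal}
z^\sH W(\varepsilon I)z-2D|u|^2=\varepsilon D\,|w_0-w_n|^2 .
\end{equation}
For $0<t<1$, the matrix $X=(1-t)\varepsilon I+tX_g$ therefore satisfies
\[
W(X)\ge\diag\big(tX_g,\,2D(1-t)\big)\ge2D(1-t)\sigma^2\diag(X,\sigma^{-2})
\]
for all small $\sigma$. So the value \eqref{Xi} for $\M^\sigma$ is at least $2D(1-t)\sigma^2$, and $W(Y_\sigma)\ge\diag(0,2D(1-t))$. Letting $\sigma\to0$ and then $t\to0$ gives $W(Y)\ge\diag(0,2D)$.

With $E=Y-\varepsilon I$, this says that the form
\[
\varepsilon D\,|w_0-w_n|^2-w_-^\sH Ew_-+w_+^\sH Ew_+
\]
is positive semidefinite. It vanishes at $w=(1,\zeta,\dots,\zeta^n)$ whenever $\zeta^n=1$. These vectors span the hyperplane $w_0=w_n$, so the form is a multiple of $|w_0-w_n|^2$. The same is then true of the form with matrix $\diag(0,E)-\diag(E,0)$. This matrix has trace zero, so it vanishes. Comparing entries along each diagonal gives $E=0$.
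\end{proof}

\section{Conclusion}\label{sec:concl}

For minimal, strictly passive systems, the pH barrier of \cite{BMV} has a unique center. The associated realization attains at least the fraction $0.532$ of the optimal passivity radius, in every dimension and for all port scalings at once. No other barrier $b_\theta$ has a guarantee of this kind.

The best constant lies between $0.5320\ldots$ and $0.5436\ldots$, and its exact value remains open. It would also be useful to know how accurately the center must be computed for a constant-factor guarantee to persist, and whether Lemma~\ref{lem:key} has analogues for discrete-time and descriptor systems.

\end{document}
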